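\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\BR}{D_{\mathrm{BR}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\fl}[1]{\lfloor#1\rfloor}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfi}{\bm{i}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfW}{\bm{W}}

\allowdisplaybreaks[4]
\begin{document}
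\title[Averaging and Multiplying $D$-Norms]{Averaging and Multiplying
$D$-Norms:\\ The Brown--Resnick Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We alternate two operations on $D$-norms: averaging a generator with a doubly
stochastic matrix, and multiplying it with a generator of the Dirichlet
$D$-norm with parameter $\alpha$. Suppose that the matrices satisfy a
one-dimensional Gaussian local limit theorem and the matching uniform bound.
We show that, as $\alpha\to\infty$ and after $n\gg\alpha^2$ steps, the
rescaled finite-dimensional margins converge to those of the classical
Brown--Resnick process, whatever the initial $D$-norms are. The continuous
version of the iteration is the stochastic heat equation. Among $D$-norms with
a measurable generator it preserves only the Brown--Resnick $D$-norm. The
worst-case Wasserstein distance to this limit, over all margins of a fixed
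dimension, is $e^{-t/32}$ up to powers of $t$. Finally, for aperiodic moving
averages of finite range on $\Z^\nu$, the iteration has a unique and globally
attracting fixed point. Its tail dependence at large distances has a phase
transition in $\alpha$ if and only if $\nu\ge3$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $I$ be an index set. A \emph{generator} is a family $\bfZ=(Z_i)_{i\in I}$
of nonnegative random variables (rv) with $E(Z_i)=1$. It defines the
\emph{$D$-norm} $D=D(\bfZ)$ by
\[
\norm{\bfx}_D:=E\Bigl(\max_{i\in I}\left(\abs{x_i}Z_i\right)\Bigr),
\]
where $\bfx\in\R^I$ has finite support. Products of vectors are taken
componentwise. Three examples will be needed:
\begin{enumerate}
\item the sup-norm $D_\infty$, with generator $Z_i=1$, $i\in I$.
\item the \emph{Dirichlet $D$-norm} with parameter $\alpha>0$, with generator
$(V_i/\alpha)_{i\in I}$. Here the $V_i$ are independent and identically
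distributed (iid) gamma rv with shape $\alpha$ and scale one.
\item the \emph{Brown--Resnick $D$-norm} $\BR$ on $I=\R$, with generator
$\exp(B(y)-\abs y/2)$, $y\in\R$, where $B$ is a two-sided standard Brownian
motion.
\end{enumerate}

The functions $\exp(-\norm{\bfx}_D)$, $\bfx\le\bm0\in\R^d$, are precisely the
max-stable distribution functions with standard negative exponential margins.
In this correspondence the sup-norm stands for complete dependence and the
$L_1$-norm for independence. The third example belongs to the process of
\citet{br77}, whose margins are the distributions of \citet{hr89}. It is a
standard model for spatial extremes, usually motivated as a limit of maxima of
Gaussian processes; see \citet{ksh09}.

There are two natural ways of moving through the space of $D$-norms. One can
multiply a generator with an independent generator. Repeating this leads to an
idempotent $D$-norm \citep{falk13}, which in the Dirichlet case is the
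$L_1$-norm. Or one can apply a doubly stochastic $d\times d$-matrix $M$.
\citet{afz15}, who introduced this operation together with a Wasserstein metric
for $D$-norms, showed that repeating it leads to the sup-norm if $M$ is
primitive, i.e., if some power of $M$ has positive entries. The two operations
thus pull in opposite directions, and each of them alone has a degenerate
limit. We ask what kind of dependence results when both act. Define
\begin{equation}\label{eq:T}
T\bigl(D(\bfZ)\bigr):=D\bigl(\bfW(M\bfZ)\bigr),
\end{equation}
where the \emph{multiplier} $\bfW$ is independent of $\bfZ$ and has iid
positive components with mean one. The choice $W_i=V_i/\alpha$ is called the
\emph{Dirichlet iteration}.

The map $T$ describes how the extremes of a system with tail index one change
under mixing and random growth. If $\bfX\ge\bm0$ is a rv in $\R^d$ with
$sP(\norm{\bfx\bfX}_\infty>s)\to\norm{\bfx}_D$ as $s\to\infty$, and if
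$E(W_i^2)<\infty$, then $\bfW(M\bfX)$ has the same property with $TD$ in place
of $D$ \citep[Proposition A.1]{bdm02}. A fixed point of $T$ therefore
corresponds to an angular measure in the theory of stochastic recurrence
equations of \citet{kesten73}. For finite $d$ and primitive $M$, existence and
uniqueness of this measure are known, see \citet{bdgm14}, but it can rarely be
computed.

Our main result identifies it asymptotically. To give an example, let $M$
replace $Z_i$ by $Z_{i-1}/4+Z_i/2+Z_{i+1}/4$, with indices modulo $d$, and let
$\bfZ^{(n)}$ be the generator after $n$ steps of the Dirichlet iteration. If
$\alpha\to\infty$, $d/\alpha\to\infty$ and $n/\alpha^2\to\infty$, then
\[
E\Bigl(\max_{1\le a\le k}\abs{x_a}Z^{(n)}_{\fl{\alpha y_a/2}}\Bigr)\to
E\Bigl(\max_{1\le a\le k}\abs{x_a}\exp\bigl(B(y_a)-\abs{y_a}/2\bigr)\Bigr),
\qquad \bfx,\bfy\in\R^k,
\]
for arbitrary initial generators. In particular this holds for the fixed
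points. By Theorem \ref{thm:main} the same limit is obtained for a large class
of matrices and multipliers. This is an invariance principle in the space of
$D$-norms, and it leads to the Brown--Resnick model without any Gaussian
assumption on the data.

The iterates of \eqref{eq:T} are partition functions of directed polymers. It
is known from \citet{akq14a} and \citet{csz17} that, over a number of steps of
order $\alpha^2$, they approximate the stochastic heat equation. For the
typical long-time behavior of this equation see \citet{bg97} and
\citet{jrs22}. These results do not determine the limit of the $D$-norms: the
generators tend to zero in probability, and their expectations are carried by
rare events. The relevant size-biased model appears in physics as the planted
directed polymer of \citet{kl24}. \citet{ggld26} study it in one dimension by
means of the KPZ equation and the log-gamma polymer, and \citet{mn26} study it
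in dimensions two and three. Brownian motion with a tent-shaped drift also
describes the KPZ fixed point near a very high value \citep{lz25}. We therefore
claim no priority for the shape of the limit. Our contribution is a bound which
is uniform in the initial $D$-norm and needs no exact solvability, together
with the uniqueness, universality and rate of convergence that follow from it.

This bound is proved in Section \ref{sec:memory}. Section \ref{sec:gamma}
computes the fixed point of one particular iteration. Section \ref{sec:BR}
combines the two. We show there that the stochastic heat equation drives every
$D$-norm with a measurable generator to $\BR$, we find the exact exponential
rate in the worst case, and we deduce the invariance principle. Section
\ref{sec:lattice} treats aperiodic moving averages of finite range on $\Z^\nu$,
where a phase transition occurs for $\nu\ge3$.

\section{Loss of Memory in the Wasserstein Metric}\label{sec:memory}

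We first collect some facts from \citet[Lemmas 2.1--2.4]{afz15}. Let $\bfZ$ be
a generator in $\R^k$. Under the probability measure with density
$\norm{\bfZ}_1/k$, the rv $k\bfZ/\norm{\bfZ}_1$ generates the same $D$-norm $D$
and has the constant sum $k$. Its distribution $P_D$ is therefore determined by
$D$, and so is
\begin{equation}\label{eq:hom}
E(F(\bfZ))=\int F\,dP_D
\end{equation}
for every continuous $F$ on $[0,\infty)^k$ that is homogeneous of order one.
The distance $d_W(D,D')$ is the Wasserstein distance between $P_D$ and $P_{D'}$
with respect to $\norm\cdot_1$. It is a complete metric, it metrizes weak
convergence of the $P_D$, and
\begin{equation}\label{eq:lip}
\bigl|\norm{\bfx}_D-\norm{\bfx}_{D'}\bigr|\le\norm{\bfx}_\infty\,d_W(D,D').
\end{equation}
Generators that converge in distribution to a generator are uniformly
integrable, so by \eqref{eq:hom} their $D$-norms converge. Moreover,
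\begin{equation}\label{eq:coupling}
d_W\bigl(D(\bfZ),D(\bfZ')\bigr)\le E\left(\norm{\bfZ-\bfZ'}_1\right)
\qquad\text{if }\norm{\bfZ}_1=\norm{\bfZ'}_1,
\end{equation}
because in this case one change of measure normalizes both generators.

For a $D$-norm $D=D(\bfZ)$ on $I$ and $\bfi=(i_1,\dots,i_k)\in I^k$, the
\emph{margin} $D|_{\bfi}$ is the $D$-norm generated by
$(Z_{i_1},\dots,Z_{i_k})$. Convergence of $D$-norms on $I$ means convergence of
all margins.

In this section $I$ is finite or countable and $M$ is a doubly stochastic
matrix on $I$. The map $T$ is well defined and continuous. Indeed, if the sums
in $M\bfZ$ are restricted to a finite set $J$, then $\norm{\bfx}_{TD}$ turns
into an expression of the form \eqref{eq:hom}. The error is at most
$\sum_i\abs{x_i}\sum_{j\notin J}M(i,j)$, uniformly in $\bfZ$.

Let $W(r,i)$, $r\ge0$, $i\in I$, be iid copies of a component of the
multiplier. For a path $\gamma=(\gamma_0,\dots,\gamma_n)$ in $I$ put
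\[
P_i(\gamma):=1_{\set{\gamma_0=i}}\prod_{r=0}^{n-1}M(\gamma_r,\gamma_{r+1}),
\qquad w(\gamma):=\prod_{r=0}^{n-1}W(r,\gamma_r),
\]
and set
\[
K_n(i,j):=\sum_{\gamma:\,\gamma_n=j}P_i(\gamma)w(\gamma),\quad
u_n(i):=\sum_jK_n(i,j),\quad m_n(i):=E\bigl(u_n(i)^{1/2}\bigr).
\]
Then $K_n\bfZ$ generates $T^nD(\bfZ)$ if $\bfZ$ is independent of the $W(r,i)$.
In particular, $u_n$ generates $T^nD_\infty$. Two paths \emph{meet} if
$\gamma_r=\gamma'_r$ for some $r\le n$. Let $q_n(i,i')$ be the probability that
independent paths with distributions $P_i$ and $P_{i'}$ do not meet. Finally
put
\[
\delta_n(i,i'):=E\left(\frac{\sum_j\abs{K_n(i,j)u_n(i')-K_n(i',j)u_n(i)}}
{u_n(i)+u_n(i')}\right).
\]

The next result bounds the diameter of the image of the whole space of
$D$-norms under $T^n$. Its proof combines the path switching of \citet{km59}
with size-biasing along a path, as in \citet{birkner04}. We also use the
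inequality of \citet{harris60}: two increasing functions of independent rv are
nonnegatively correlated.

\begin{theorem}\label{thm:memory}
For every $D$-norm $D$ on $I$, every $\bfi\in I^k$ and all $n'\ge n\ge1$,
\begin{equation}\label{eq:memory}
d_W\bigl((T^{n'}D)|_{\bfi},(T^nD_\infty)|_{\bfi}\bigr)
\le\sum_{a\ne b}\delta_n(i_a,i_b).
\end{equation}
Moreover,
\begin{equation}\label{eq:delta}
\delta_n(i,i')\le\min\bigl(q_n(i,i')^{1/2},\;m_n(i)\,m_n(i')\bigr),
\qquad i,i'\in I.
\end{equation}
\end{theorem}

\begin{proof}
Replacing $D$ by $T^{n'-n}D$, we may assume $n'=n$. Let $\bfZ$ generate $D$ and
put
\[
X_a:=(K_n\bfZ)_{i_a},\qquad S:=\sum_{b=1}^ku_n(i_b),\qquad
X_a':=u_n(i_a)\frac{\norm{\bfX}_1}{S}.
\]
Since $E(\norm{\bfX}_1\mid K_n)=S$, the rv $\bfX'$ generates
$(T^nD_\infty)|_{\bfi}$. We have $\norm{\bfX'}_1=\norm{\bfX}_1$ and
\[
X_a-X_a'=\frac1S\sum_{b:\,b\ne a}\sum_jZ_j
\bigl(K_n(i_a,j)u_n(i_b)-K_n(i_b,j)u_n(i_a)\bigr).
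\]
Now \eqref{eq:memory} follows from \eqref{eq:coupling}, because $E(Z_j)=1$ and
$S\ge u_n(i_a)+u_n(i_b)$.

To prove \eqref{eq:delta}, write $u=u_n(i)$ and $u'=u_n(i')$. Then
\[
K_n(i,j)u'-K_n(i',j)u=\sum_{\gamma,\gamma'}
P_i(\gamma)P_{i'}(\gamma')w(\gamma)w(\gamma')
\bigl(1_{\set{\gamma_n=j}}-1_{\set{\gamma'_n=j}}\bigr).
\]
If $\gamma$ and $\gamma'$ meet, exchange their parts after the first meeting.
This is an involution which changes only the sign of the summand, so these
pairs cancel. Let $A_\gamma$ be the sum of $P_{i'}(\gamma')w(\gamma')$ over all
$\gamma'$ that do not meet $\gamma$. We obtain
\[
\delta_n(i,i')\le E\left(\frac{2H}{u+u'}\right),\qquad
H:=\sum_\gamma P_i(\gamma)w(\gamma)A_\gamma.
\]
From $H\le uu'\le(u+u')^2/4$ we get $2H/(u+u')\le H^{1/2}$. Paths that do not
meet have independent weights, so $E(H)=q_n(i,i')$. Jensen's inequality gives
the first bound.

Next, $A_\gamma\le u'$ implies
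$2A_\gamma/(u+u')\le2A_\gamma/(u+A_\gamma)\le(A_\gamma/u)^{1/2}$. Hence
\[
\delta_n(i,i')\le\sum_\gamma P_i(\gamma)\,
E_\gamma\bigl(A_\gamma^{1/2}u^{-1/2}\bigr),
\]
where $E_\gamma$ is the expectation under the probability measure with density
$w(\gamma)$. Under this measure the $W(r,j)$ are still independent. As a
function of them, $A_\gamma^{1/2}$ is increasing and $u^{-1/2}$ is decreasing.
Harris' inequality, extended to nonnegative functions by truncation, yields
\[
E_\gamma\bigl(A_\gamma^{1/2}u^{-1/2}\bigr)\le
E_\gamma\bigl(A_\gamma^{1/2}\bigr)\,E_\gamma\bigl(u^{-1/2}\bigr).
\]
The rv $A_\gamma$ involves none of the factors of $w(\gamma)$. Therefore
$E_\gamma(A_\gamma^{1/2})=E(A_\gamma^{1/2})\le m_n(i')$. Finally,
\[
\sum_\gamma P_i(\gamma)E_\gamma\bigl(u^{-1/2}\bigr)
=E\bigl(u\cdot u^{-1/2}\bigr)=m_n(i).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:fixed}
Suppose that $\inf_n\sum_{a\ne b}\delta_n(i_a,i_b)=0$ for every finite tuple
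$\bfi$. Then $T$ has a unique fixed point $D_*$, and $T^nD\to D_*$ for every
$D$-norm $D$ on $I$.
\end{cor}

\begin{proof}
By \eqref{eq:memory}, the margins $(T^nD)|_{\bfi}$ form a Cauchy sequence whose
limit does not depend on $D$. These limits are consistent and, thus, define a
max-stable process on $I$. The spectral representation of max-stable sequences
\citep{dehaan84} provides a generator of a $D$-norm $D_*$ with these margins.
The continuity of $T$ gives $TD_*=D_*$, and every fixed point $D$ satisfies
$D=T^nD\to D_*$.
\end{proof}

By \eqref{eq:delta}, the corollary applies to every multiplier if
$q_n(i,i')\to0$ for all $i,i'$. This is the case if $I$ is finite and $M$ is
primitive. Call a distribution $\mu$ on $\Z^\nu$ \emph{aperiodic} if the
differences of the points in its support generate the group $\Z^\nu$. If
$\nu\le2$ and $M(i,j)=\mu(j-i)$, where $\mu$ is aperiodic with finite variance,
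then again $q_n(i,i')\to0$. The reason is that the difference of two
independent paths is an irreducible and recurrent random walk.

\section{A Fixed Point Generated From the Gamma Distribution}\label{sec:gamma}

In this section $I=\Z$ and $(M\bfz)_i=(z_i+z_{i+1})/2$. Choose $p\in(0,1]$ and
$\beta>0$ such that $\theta:=2\beta+p>1$. All gamma rv have scale one. The
multiplier is
\[
W_i:=(\theta-1)/G_i,\qquad i\in\Z,
\]
where the $G_i$ are iid gamma with shape $\theta$. Define $\bfY$, independent
of $\bfW$, by
\[
Y_0:=1,\qquad Y_{i+1}/Y_i:=U_i/V_i,\quad i\in\Z.
\]
Here all $U_i,V_i$ are independent gamma rv, and $(U_i,V_i)$ has the shapes
$(\beta,\beta+p)$ for $i\ge0$ and $(\beta+p,\beta)$ for $i<0$.

The following computation rests on the property of the gamma distribution that
gives the Dirichlet $D$-norm its generator with independent components. This
property also underlies the log-gamma polymer of \citet{sepp12}, whose argument
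we adapt. For functions of a single coordinate, the result is a moment identity
of the type found by \citet{rains00} and \citet{ejs20}.

\begin{prop}\label{prop:gamma}
Let $F\ge0$ be a measurable function of finitely many coordinates that is
homogeneous of order $p$. Then $E(F(\bfY))$ does not change if $\bfY$ is
shifted, and
\[
E\bigl(F(\bfW(M\bfY))\bigr)=\lambda\,E(F(\bfY)),\qquad
\lambda:=\Bigl(\frac{\theta-1}2\Bigr)^p\frac{\Gamma(\beta)}{\Gamma(\beta+p)}.
\]
The same holds with $M^\intercal$ in place of $M$. If $p=1$, then $\lambda=1$
and $\bfY$ generates the unique fixed point of $T$.
\end{prop}

\begin{proof}
By homogeneity,
\[
F\bigl((Y_{i+1})_{i\in\Z}\bigr)=(U_0/V_0)^p\,
F\bigl((Y_{i+1}/Y_1)_{i\in\Z}\bigr).
\]
The factor $(U_0/V_0)^p$ has mean one. Used as a density, it changes the shapes
of $(U_0,V_0)$ from $(\beta,\beta+p)$ to $(\beta+p,\beta)$. Under the new
measure, $(Y_{i+1}/Y_1)_{i\in\Z}$ has the original distribution of $\bfY$. This
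proves the shift invariance.

The shift invariance also applies to $\bfz\mapsto E(F(\bfW(M\bfz)))$. We may
therefore assume that $F$ depends only on coordinates $i\ge0$. For these put
\[
U_i':=G_i\frac{U_i}{U_i+V_i},\qquad V_i':=G_i\frac{V_i}{U_i+V_i}.
\]
The sum $U_i+V_i$ is distributed as $G_i$ and is independent of
$U_i/(U_i+V_i)$. Hence all $U_i',V_i'$, $i\ge0$, are independent gamma rv with
shapes $\beta$ and $\beta+p$, respectively. With $c:=(\theta-1)/2$, the
sequence $\bfY':=\bfW(M\bfY)$ satisfies $Y_i'=cY_i/V_i'$. Since
$U_i/V_i=U_i'/V_i'$, we find
\[
Y_0'=c/V_0',\qquad Y'_{i+1}/Y_i'=U_i'/V'_{i+1},\quad i\ge0.
\]
Thus $(Y'_i)_{i\ge0}$ is a copy of $(Y_i)_{i\ge0}$ multiplied by the
independent scalar $c/V_0'$, and $E((c/V_0')^p)=\lambda$.

The sequence $M^\intercal\bfY$ is obtained by applying $M$ to a shift of
$\bfY$, which gives the assertion for $M^\intercal$. If $p=1$, then $c=\beta$,
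$\lambda=1$ and $E(Y_i)=E(Y_0)=1$. Uniqueness follows from Corollary
\ref{cor:fixed}.
\end{proof}

\section{The Brown--Resnick Limit}\label{sec:BR}

Fix $\sigma>0$, let $\alpha\to\infty$ along a sequence, and put
\[
N:=\sigma^2\alpha,\qquad\tau:=\sigma^2\alpha^2.
\]
These are the units of space and time. For each $\alpha$ let $M_\alpha$ be a
doubly stochastic matrix on a set $I_\alpha\subset\Z$. Entries with an index
outside $I_\alpha$ are read as zero. Let $W_\alpha$ be a component of the
multiplier, and let $T_\alpha$ be the corresponding map. We denote by $g_t$ the
centered normal density with variance $t$, and by $c,C$ positive constants that
may change from line to line. Our conditions are:
\begin{itemize}
\item[(A1)] $\alpha\operatorname{Var}(W_\alpha)\to1$, and the rv
$\alpha(W_\alpha-1)^2$ are uniformly integrable.
\item[(A2)] $NM_\alpha^{\fl{\tau t}}(\fl{Ny},\fl{Nz})\to g_t(z-y)$, locally
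uniformly in $(t,y,z)\in(0,\infty)\times\R^2$.
\item[(A3)] $M_\alpha^n(i,j)\le Cn^{-1/2}$ for all $\alpha,i,j$ and
$1\le n\le\tau$.
\end{itemize}
The matrices need not be symmetric or translation invariant.

\begin{exam}\label{ex:circulant}
The Dirichlet multiplier satisfies (A1), as its variance is $1/\alpha$ and its
fourth central moment is $O(\alpha^{-2})$.

Let $\mu$ be an aperiodic distribution on $\Z$ with mean zero, variance
$\sigma^2$ and characteristic function $\varphi$. The matrix $\mu(j-i)$ on $\Z$
satisfies (A2) and (A3) by Gnedenko's local limit theorem. So does the
circulant matrix $M_\alpha(i,j)=\sum_{l\in\Z}\mu(j-i+ld)$ on the integers in
$(-d/2,d/2]$, provided that $d/\alpha\to\infty$. In this case
\[
M_\alpha^n(i,j)=\frac1d\sum_{\omega\in(2\pi/d)\Z\cap(-\pi,\pi]}
\varphi(\omega)^n\exp\bigl(-\sqrt{-1}\,\omega(j-i)\bigr),
\]
and $\abs{\varphi(\omega)}\le\exp(-c\omega^2)$ on $[-\pi,\pi]$. This gives the
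bound $1/d+Cn^{-1/2}$ and, thus, (A3). After the substitution $\omega=s/N$,
condition (A2) is the convergence of Riemann sums with mesh $2\pi N/d$ to the
Fourier integral of $g_t$.
\end{exam}

We need the continuous counterpart of $K_n$. Let $\xi$ be white noise on
$(0,\infty)\times\R$. For a bounded measurable function $f$ put
\begin{multline}\label{eq:chaos}
\K_tf(y):=(g_t*f)(y)+\sum_{l\ge1}\int_{0<s_1<\dots<s_l<t}\int_{\R^l}
(g_{t-s_l}*f)(z_l)\\
\times\prod_{b=1}^lg_{s_b-s_{b-1}}(z_b-z_{b-1})\,\xi(ds_b\,dz_b),
\end{multline}
where $s_0=0$ and $z_0=y$. Up to a time reversal of the noise, this is the
solution at time $t$ of the \emph{stochastic heat equation}
\[
\partial_tv=\tfrac12\partial_y^2v+v\,\xi,\qquad v(0,\cdot)=f.
\]
We use the following known facts; see \citet[Theorem 3.1]{akq14b} and
\citet[Proposition 1.4]{acq11}. We have $\K_tf(y)=\int\K_t(y,z)f(z)\,dz$ with a
positive and continuous random kernel of mean $g_t(z-y)$. The distribution of
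the kernel is invariant under a common shift of $y$ and $z$, and the process
$\K_t(0,z)/g_t(z)$, $z\in\R$, is stationary.

The kernel defines $\K_tf$ for every nonnegative $f$. If $\bfZ$ is a jointly
measurable generator on $\R$, always taken independent of $\xi$, then
$\K_t\bfZ$ is a generator. Its $D$-norm depends only on $D(\bfZ)$: given the
kernel, the integrals are $L_1$-limits of Monte Carlo sums, to which
\eqref{eq:hom} applies.

The next lemma is a variant of the theorem of \citet{akq14a}. We derive it from
the following case of \citet[Theorem 2.3]{csz17}. Partition the plane into
congruent rectangles of area $v$ whose diameter tends to zero. Attach to them
iid centered rv whose variance tends to one and whose squares are uniformly
integrable. Consider finitely many multilinear series in these rv. Suppose
that, for each $l$, the coefficients of degree $l$, multiplied by $v^{-l/2}$
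and viewed as step functions, converge in $L_2$. Suppose also that the sum of
the squared coefficients of degree greater than $l$ tends to zero as
$l\to\infty$, uniformly along the sequence. Then the series converge jointly in
distribution to the Wiener chaos expansions with the limiting kernels.

\begin{lemma}\label{lem:chaos}
Assume \textup{(A1)--(A3)}. Fix $t>0$ and $\bfy\in\R^k$, and put
$n:=\fl{\tau t}$, $i_a:=\fl{Ny_a}$. Let $f_\alpha$ and $f$ be nonnegative,
jointly measurable random functions on $I_\alpha$ and $\R$, independent of the
multipliers and of $\xi$. Suppose that, almost surely,
$f_\alpha(\fl{Nz})\to f(z)$ for almost every $z$, and that
\[
E\bigl(K_nf_\alpha(i_a)\bigr)\to E\bigl(\K_tf(y_a)\bigr)<\infty,
\qquad1\le a\le k.
\]
Then the rv $(K_nf_\alpha(i_a))_{a=1}^k$ are uniformly integrable and converge
in distribution to $(\K_tf(y_a))_{a=1}^k$.
\end{lemma}

\begin{proof}
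First let $f_\alpha$ and $f$ be deterministic and bounded by $R$. Write
$W(r,j)=1+\alpha^{-1/2}\zeta(r,j)$ and expand the products $w(\gamma)$. For
$0\le r_1<\dots<r_l<n$, the coefficient of $\prod_b\zeta(r_b,j_b)$ in
$K_nf_\alpha(i_a)$ is
\[
\alpha^{-l/2}\,(M_\alpha^{n-r_l}f_\alpha)(j_l)
\prod_{b=1}^lM_\alpha^{r_b-r_{b-1}}(j_{b-1},j_b),
\]
where $r_0=0$ and $j_0=i_a$. Attach $\zeta(r,j)$ to the rectangle
$\set{(s,z):\fl{\tau s}=r,\ \fl{Nz}=j}$, which has area $v=1/(\alpha N^2)$.
Wherever it does not vanish, the normalized step function of degree $l$ equals
\[
\psi_\alpha(\bm s,\bfz)=(M_\alpha^{n-r_l}f_\alpha)(j_l)
\prod_{b=1}^lNM_\alpha^{r_b-r_{b-1}}(j_{b-1},j_b),
\]
with $r_b=\fl{\tau s_b}$ and $j_b=\fl{Nz_b}$.

Fix $0<s_1<\dots<s_l<t$. The product is a probability density in $\bfz$. By
(A2) and Scheff\'e's lemma it converges in $L_1(\R^l)$ to the product of normal
densities in \eqref{eq:chaos}. For the same reason, the first factor converges
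boundedly to $(g_{t-s_l}*f)(z_l)$, and the term of degree zero converges as
well. The largest entry of $M_\alpha^r$ does not increase with $r$. Hence (A3)
and $N=\sigma\tau^{1/2}$ show that the product is at most
\[
h_l(\bm s):=C^l\prod_{b=1}^l(s_b-s_{b-1})^{-1/2},
\]
with $C$ depending on $t$. This includes the case $r_1=0$, in which
$N\le\sigma s_1^{-1/2}$. Consequently $\psi_\alpha(\bm s,\cdot)$ converges in
$L_2(\R^l)$, and its squared norm is at most $R^2h_l(\bm s)$. The integral of
$h_l$ equals $C^l(\pi t)^{l/2}/\Gamma(l/2+1)$, which is summable in $l$. Both
conditions of the cited theorem now follow by dominated convergence.

In the general case we condition on the random functions and apply the first
part to $f_\alpha\wedge R$ and $f\wedge R$. The corresponding means converge by
bounded convergence. Therefore
\[
E\bigl(K_n(f_\alpha-f_\alpha\wedge R)(i_a)\bigr)\to
E\bigl(\K_t(f-f\wedge R)(y_a)\bigr),
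\]
and the right side tends to zero as $R\to\infty$. This proves convergence in
distribution. Since the rv are nonnegative and their means converge to the mean
of the limit, they are uniformly integrable.
\end{proof}

The same proof applies to matrices that change from step to step, if (A2) and
(A3) hold for products of consecutive matrices, uniformly in the starting time.
We use this in the next proof. Put
\[
Z^{(p)}(y):=\exp\bigl(B(y)-p\abs y/2\bigr),\qquad y\in\R,
\]
so that $\BR=D(\bfZ^{(1)})$.

\begin{prop}\label{prop:eigen}
Let $0<p\le1$ and $t>0$. Let $F\ge0$ be a continuous function of finitely many
nonnegative coordinates that is homogeneous of order $p$. Then
\[
E\bigl(F(\K_t\bfZ^{(p)})\bigr)=
\exp\Bigl(\frac{p^3-p}{24}\,t\Bigr)\,E\bigl(F(\bfZ^{(p)})\bigr).
\]
\end{prop}

\begin{proof}
Take the model of Section \ref{sec:gamma} with $\theta=\alpha+1$, i.e.,
$\beta=(\alpha+1-p)/2$, and use $M$ and $M^\intercal$ alternately. The rows of
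a product of consecutive matrices are shifted binomial distributions, with a
mean displacement of at most $1/2$. Hence (A2) and (A3) hold with
$\sigma^2=1/4$, $N=\alpha/4$ and $\tau=\alpha^2/4$. The multiplier has variance
$1/(\alpha-1)$ and fourth central moment $O(\alpha^{-2})$, so (A1) holds too.

If $F$ depends on the coordinates $y_1,\dots,y_k$, we evaluate it on sequences
at the sites $\fl{Ny_a}$. Repeated use of Proposition \ref{prop:gamma} gives
\begin{equation}\label{eq:discrete}
E\bigl(F(K_n\bfY)\bigr)=\lambda^nE(F(\bfY)),\qquad n=\fl{\tau t}.
\end{equation}

The sequences $(\log Y_j)_{j\ge0}$ and $(\log Y_{-j})_{j\ge0}$ are independent
random walks with the same distribution. In terms of the digamma function
$\Psi$, their steps have mean $\Psi(\beta)-\Psi(\beta+p)\sim-p/(2N)$, variance
$\Psi'(\beta)+\Psi'(\beta+p)\sim1/N$ and fourth central moment $O(N^{-2})$. By
the functional central limit theorem and Skorokhod's representation, we may
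assume that $Y_{\fl{Nz}}\to Z^{(p)}(z)$ locally uniformly, almost surely.

Further, $E(Y_j)=(\beta/(\beta+p-1))^{\abs j}$. This is at most $e^{\abs j/N}$
for large $\alpha$. At $j=\fl{Nz}$ it converges locally uniformly to
$e^{(1-p)\abs z/2}=E(Z^{(p)}(z))$. The binomial displacement after $n$ steps,
divided by $N$, has bounded exponential moments of every order. So the
condition on the means in Lemma \ref{lem:chaos} is satisfied. As
$F(\bfz)\le C(1+\norm{\bfz}_1)$, the two expectations in \eqref{eq:discrete}
converge to those in the assertion.

Finally, put $\kappa:=\alpha/2=\tau^{1/2}$. The expansion
$\Psi(z+1/2)=\log z+1/(24z^2)+O(z^{-4})$ yields
\[
\log\lambda=p\log\kappa-\int_{-p/2}^{p/2}\Psi\bigl(\kappa+s+\tfrac12\bigr)\,ds
=\frac{p^3-p}{24\kappa^2}+O(\kappa^{-3}).
\]
Thus $\lambda^n\to\exp((p^3-p)t/24)$.
\end{proof}

The case $p=1$ says that $\BR$ is invariant. The case $p=1/2$ controls the
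speed at which it is approached, through the quantity
\[
m(t):=E\bigl((\K_t1(0))^{1/2}\bigr).
\]
The exponential rate in the next lemma is known; see \citet{dt21} and
\citet{gl23}. Proposition \ref{prop:eigen} gives a short proof with polynomial
error factors.

\begin{lemma}\label{lem:m}
For all large $t$ we have $ct^{-1}e^{-t/64}\le m(t)\le Ct^{1/2}e^{-t/64}$.
\end{lemma}

\begin{proof}
Write $Z=Z^{(1/2)}$ and let $t\ge1$. By Proposition \ref{prop:eigen},
\begin{equation}\label{eq:half}
E\left(\Bigl(\int\K_t(0,z)Z(z)\,dz\Bigr)^{1/2}\right)=e^{-t/64}.
\end{equation}
The rv $J_l:=\int_l^{l+1}\K_t(0,z)/g_t(z)\,dz$, $l\in\Z$, are identically
distributed. Restricting the integral in \eqref{eq:half} to $[0,1]$, we get
\[
e^{-t/64}\ge g_t(1)^{1/2}\,E\Bigl(\min_{[0,1]}Z^{1/2}\Bigr)\,
E\bigl(J_0^{1/2}\bigr)\ge ct^{-1/4}E\bigl(J_0^{1/2}\bigr).
\]
On the other hand, the subadditivity of the square root gives
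\[
m(t)\le E\bigl(J_0^{1/2}\bigr)\sum_{l\in\Z}\max_{[l,l+1]}g_t^{1/2}
\le Ct^{1/4}E\bigl(J_0^{1/2}\bigr).
\]
This proves the upper bound.

For the lower bound, split the integral in \eqref{eq:half} at $\abs z=t$ and
apply Jensen's inequality to the outer part:
\[
e^{-t/64}\le m(t)\,E\Bigl(\max_{[-t,t]}Z^{1/2}\Bigr)
+\Bigl(\int_{\abs z>t}g_t(z)e^{\abs z/4}\,dz\Bigr)^{1/2}.
\]
The last term is at most $Ce^{-t/8}$, as $\abs z/4\le z^2/(4t)$ on its domain.
The process $Z(z)^{1/2}=\exp(B(z)/2-\abs z/8)$ has mean one. By the
independence of the increments of $B$, its maximum over $[l,l+1]$ has a finite
expectation that does not depend on $l\in\Z$. Its maximum over $[-t,t]$
therefore has expectation at most $Ct$, which completes the proof.
\end{proof}

For $D$-norms on $\R$ and $k\ge2$ put
\[
\rho_k(D,D'):=\sup_{\bfy\in\R^k}d_W\bigl(D|_{\bfy},D'|_{\bfy}\bigr).
\]

\begin{theorem}[The stochastic heat equation]\label{thm:she}
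We have $D(\K_t\bfZ^{(1)})=\BR$ for all $t>0$. There are absolute constants
$c,C,t_0>0$ such that, for $k\ge2$ and $t\ge t_0$,
\[
c\,t^{-3}e^{-t/32}\le\sup_{\bfZ}\rho_k\bigl(D(\K_t\bfZ),\BR\bigr)
\le Ck^2\,t\,e^{-t/32},
\]
where the supremum is over all jointly measurable generators on $\R$. The lower
bound holds already for $\bfZ\equiv1$. In particular, $\BR$ is the only
$D$-norm with a measurable generator that is preserved for all $t>0$.
\end{theorem}

\begin{proof}
The invariance is Proposition \ref{prop:eigen} with $p=1$ and
$F(\bfz)=\max_a\abs{x_a}z_a$.

Let $\bfZ$ be a measurable generator. Take any Dirichlet iteration on $\Z$ from
Example \ref{ex:circulant}, and start it from the generator
\[
f_\alpha(j):=N\int_{j/N}^{(j+1)/N}Z(z)\,dz,\qquad j\in\Z.
\]
The paths of $\bfZ$ are almost surely locally integrable. By Lebesgue's
differentiation theorem, Lemma \ref{lem:chaos} applies with $f=\bfZ$, all means
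being equal to one. It also applies with $f_\alpha=f=1$, and then gives
$m_{\fl{\tau t}}(\fl{Ny})\to m(t)$ for each $y$. Passing to the limit in
Theorem \ref{thm:memory}, we obtain
\begin{equation}\label{eq:contmemory}
\rho_k\bigl(D(\K_t\bfZ),D(\K_t1)\bigr)\le k(k-1)\,m(t)^2.
\end{equation}
The choice $\bfZ=\bfZ^{(1)}$ yields
\begin{equation}\label{eq:flat}
\rho_k\bigl(\BR,D(\K_t1)\bigr)\le k(k-1)\,m(t)^2.
\end{equation}
The upper bound follows from \eqref{eq:contmemory}, \eqref{eq:flat} and Lemma
\ref{lem:m}.

For the lower bound put $X:=\K_t1(0)$, and let $X'$ be an independent copy of
$X$. The rv $X$ is an $L_1$-limit of functions of the noise in bounded regions,
and $\K_t1(y)$ is approximated equally well by their translates. Hence
\[
E\bigl(\max(X,\K_t1(y))\bigr)\to_{y\to\infty}E(\max(X,X'))=2-E(\min(X,X')).
\]
For $\BR$ the corresponding generator constant $E(\max(1,Z^{(1)}(y)))$ tends to
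$2$. By \eqref{eq:lip},
\[
\rho_k\bigl(D(\K_t1),\BR\bigr)\ge E(\min(X,X'))=\int_0^\infty P(X>s)^2\,ds.
\]
Write $m=m(t)$, so that $2m=\int_0^\infty P(X>s)s^{-1/2}\,ds$. Since
$P(X>s)\le\min(1,1/s)$, each of the ranges $s<m^2/16$ and $s>16/m^2$
contributes at most $m/2$ to this integral. The Cauchy--Schwarz inequality on
the remaining range gives
\[
m^2\le4\log(4/m)\int_0^\infty P(X>s)^2\,ds.
\]
The lower bound in Lemma \ref{lem:m} completes the proof.
\end{proof}

We can now prove the main result. Lemma \ref{lem:chaos} covers only a number of
steps of order $\alpha^2$. It is the uniformity of Theorem \ref{thm:memory} in
the initial $D$-norm that removes this restriction.

\begin{theorem}[Invariance principle]\label{thm:main}
Assume \textup{(A1)--(A3)}. Let $D_\alpha$ be arbitrary $D$-norms on
$I_\alpha$, and let $n_\alpha/\alpha^2\to\infty$. Then, for every
$\bfy\in\R^k$ and with
$\bfi_\alpha:=(\fl{\sigma^2\alpha y_1},\dots,\fl{\sigma^2\alpha y_k})$,
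\[
d_W\bigl((T_\alpha^{n_\alpha}D_\alpha)|_{\bfi_\alpha},\,\BR|_{\bfy}\bigr)
\to_{\alpha\to\infty}0.
\]
In particular, $D_\alpha|_{\bfi_\alpha}\to\BR|_{\bfy}$ if each $D_\alpha$ is a
fixed point of $T_\alpha$.
\end{theorem}

\begin{proof}
Fix $t>0$ and put $n:=\fl{\tau t}$. We have $n_\alpha\ge n$ for large $\alpha$.
Theorem \ref{thm:memory} and Lemma \ref{lem:chaos} give
\[
\limsup_{\alpha\to\infty}
d_W\bigl((T_\alpha^{n_\alpha}D_\alpha)|_{\bfi_\alpha},
(T_\alpha^nD_\infty)|_{\bfi_\alpha}\bigr)\le k(k-1)\,m(t)^2.
\]
By Lemma \ref{lem:chaos} we also have
$(T_\alpha^nD_\infty)|_{\bfi_\alpha}\to D(\K_t1)|_{\bfy}$. Together with
\eqref{eq:flat} this implies
\[
\limsup_{\alpha\to\infty}
d_W\bigl((T_\alpha^{n_\alpha}D_\alpha)|_{\bfi_\alpha},\BR|_{\bfy}\bigr)
\le2k(k-1)\,m(t)^2.
\]
Now let $t\to\infty$ and use Lemma \ref{lem:m}.
\end{proof}

A number of steps of order $\alpha^2$ does not suffice. After $\fl{\tau t}$
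steps from the sup-norm the limit is $D(\K_t1)$, and the proof of Theorem
\ref{thm:she} shows that this differs from $\BR$ for every $t$.

For the matrices in Example \ref{ex:circulant} the fixed point exists and is
unique by Corollary \ref{cor:fixed}. Theorem \ref{thm:main} shows, for
instance, that the generator constant of its components $0$ and $\fl{h\alpha}$,
$h>0$, converges to $2\Phi(\sqrt h/(2\sigma))$, where $\Phi$ is the standard
normal distribution function. The matrix enters only through $\sigma$.

\section{The Dirichlet Iteration on Lattices of Arbitrary Dimension}
\label{sec:lattice}

Let $I=\Z^\nu$ and $M(i,j)=\mu(j-i)$, where $\mu$ is aperiodic and has finite
support. For $\nu\ge3$ it can happen that neither bound in \eqref{eq:delta}
tends to zero. The iteration converges nevertheless. The proof adapts the
entropy method for random walks of \citet{kv83}. We write
$\pi_n(i,\cdot):=K_n(i,\cdot)/u_n(i)$, which is a random probability
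distribution on $\Z^\nu$.

\begin{theorem}\label{thm:lattice}
For every $\nu\ge1$ and every multiplier, $T$ has a unique fixed point $D_*$.
It is shift invariant, and $T^nD\to D_*$ for every $D$-norm $D$ on $\Z^\nu$.
\end{theorem}

\begin{proof}
Let $\operatorname{Ent}$ denote the Shannon entropy and put
\[
e_n:=E\bigl(u_n(0)\operatorname{Ent}(\pi_n(0,\cdot))\bigr).
\]
As $\mu$ has finite support, $0\le e_n\le C\log(n+2)$. Write $K_{r+n}=K_rK_n'$,
where $K_n'$ is a copy of $K_n$ independent of $K_r$, and define $u_n'$ and
$\pi_n'$ accordingly. Then $\bar\pi:=\pi_{r+n}(0,\cdot)$ is the mixture of the
$\pi_n'(j,\cdot)$ with weights $K_r(0,j)u_n'(j)/u_{r+n}(0)$. Translation
invariance gives
\[
e_n=E\Bigl(\sum_jK_r(0,j)u_n'(j)\operatorname{Ent}(\pi_n'(j,\cdot))\Bigr).
\]
The entropy of a mixture exceeds the mean entropy of its components by their
mean relative entropy with respect to the mixture. Pinsker's inequality
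therefore yields
\[
e_{r+n}-e_n\ge\frac12E\Bigl(\sum_jK_r(0,j)u_n'(j)
\norm{\pi_n'(j,\cdot)-\bar\pi}_1^2\Bigr).
\]

Let $i\ne i'$ be sites with $M^r(0,i)>0$ and $M^r(0,i')>0$, and put
$\varepsilon:=E(\min(K_r(0,i),K_r(0,i')))>0$. Keeping only the terms $j=i,i'$
and using the triangle inequality, we get
\[
e_{r+n}-e_n\ge\frac\varepsilon4E\Bigl(\min\bigl(u_n(i),u_n(i')\bigr)
\norm{\pi_n(i,\cdot)-\pi_n(i',\cdot)}_1^2\Bigr)
\ge\frac\varepsilon4\,\delta_n(i,i')^2.
\]
The last step follows from $uu'/(u+u')\le\min(u,u')$, the Cauchy--Schwarz
inequality and $E(u_n(i))=1$. Summing over $n$ gives
\[
\sum_{n=1}^L\delta_n(i,i')^2=O(\log L),\qquad L\to\infty.
\]
By aperiodicity, every pair of distinct sites is a translate of such a pair for
some $r$. Hence the Ces\`aro means of $\delta_n(i,i')$ tend to zero for all
$i,i'$, and Corollary \ref{cor:fixed} applies. Shift invariance follows from
uniqueness.
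\end{proof}

Let $\bfZ$ generate $D_*$. The \emph{tail dependence coefficient}
$\chi(i):=E(\min(Z_0,Z_i))$ is two minus the generator constant of
$D_*|_{(0,i)}$. The stationary max-stable field belonging to $D_*$ is mixing if
$\chi(i)\to0$ as $\norm i_\infty\to\infty$, and it is not ergodic if
$\inf_i\chi(i)>0$; see \citet{wrs13}.

We show that one of these two cases always occurs, and that they correspond to
strong and weak disorder of the polymer. Locating the two regimes is then a
matter of classical arguments \citep{bolt89,csy03,cy06}, which we include for
the present class of matrices. The monotonicity in $\alpha$ parallels that of
the Dirichlet $D$-norm itself, due to \citet{afz15} and extended by
\citet{cs24}.

\begin{theorem}\label{thm:phase}
For the Dirichlet iteration there is $\alpha_c\in(0,\infty]$, depending on
$\mu$, such that $\chi(i)\to0$ as $\norm i_\infty\to\infty$ if
$\alpha<\alpha_c$, whereas $\inf_i\chi(i)>0$ if $\alpha>\alpha_c$. We have
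$\alpha_c<\infty$ if and only if $\nu\ge3$.
\end{theorem}

\begin{proof}
For each $i$ the sequence $u_n(i)$ is a positive martingale. Denote its limit
by $u_\infty(i)$. Then $m_n:=m_n(0)$ decreases to
$m_\infty:=E(u_\infty(0)^{1/2})$.

Suppose that $m_\infty=0$. The fixed point is generated by $K_n\bfZ$. Jensen's
inequality, given $K_n$, shows that
\[
\chi(i)\le E\bigl(\min(u_n(0),u_n(i))\bigr)
\le E\bigl(u_n(0)^{1/2}u_n(i)^{1/2}\bigr).
\]
For distant $i$ the two factors are independent, and the right side equals
$m_n^2$. As $n$ is arbitrary, $\chi(i)\to0$.

Suppose that $m_\infty>0$. Then $\eta:=E(u_\infty(0))\in(0,1]$. We have
$u_\infty=\bfW(Mu_\infty')$, where $u_\infty'$ is a copy of $u_\infty$ that is
independent of $\bfW=W(0,\cdot)$. So $u_\infty/\eta$ generates a fixed point,
which is $D_*$ by Theorem \ref{thm:lattice}. Harris' inequality gives
\[
\eta\,\chi(i)=\int_0^\infty P\bigl(u_\infty(0)>s,\,u_\infty(i)>s\bigr)\,ds
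\ge\int_0^\infty P(u_\infty(0)>s)^2\,ds>0.
\]

If $V$ and $V'-V$ are independent gamma rv with shapes $\alpha$ and
$\alpha'-\alpha>0$, then $E(V/\alpha\mid V')=V'/\alpha'$. Couple all
multipliers in this way. Since $u_n(0)$ is multilinear in them, Jensen's
inequality shows that $m_n$, and thus $m_\infty$, is nondecreasing in $\alpha$.
Put $\alpha_c:=\sup\set{\alpha:m_\infty=0}$. By subadditivity,
\[
m_n\le\Bigl(\frac{\Gamma(\alpha+1/2)}{\alpha^{1/2}\,\Gamma(\alpha)}
\sum_j\mu(j)^{1/2}\Bigr)^n.
\]
The fraction tends to zero with $\alpha$, so $\alpha_c>0$.

Let $\nu\ge3$. The difference of two independent paths started at $0$ is then
transient, so the total number $L$ of their meetings is geometric. We have
$E(u_n(0)^2)\le E((1+1/\alpha)^L)$, which is finite for large $\alpha$. In that
case $E(u_\infty(0))=1$. Hence $\alpha_c<\infty$.

Let $\nu\le2$, and assume that $m_\infty>0$ for some $\alpha$. We have
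$u_{n+1}(0)=u_n(0)(1+U)$ with $U:=\sum_j\pi_n(0,j)(W(n,j)-1)$. Let $E_n$ be the
conditional expectation given $K_n$. By the Cauchy--Schwarz inequality,
\[
1-E_n\bigl(\sqrt{1+U}\bigr)=\tfrac12E_n\bigl((\sqrt{1+U}-1)^2\bigr)
\ge\tfrac18\bigl(E_n\abs U\bigr)^2\ge c\sum_j\pi_n(0,j)^2.
\]
The last step uses $E_n(U^4)\le C(E_n(U^2))^2$ and H\"older's inequality. By
Chebyshev's inequality there are sets $\Lambda_n$ of at most $Cn^{\nu/2}$ sites
with $M^n(0,\Lambda_n^c)\le m_\infty^2/16$. Since
$\abs{\Lambda_n}\sum_j\pi_n(0,j)^2\ge1-2\pi_n(0,\Lambda_n^c)^{1/2}$, we obtain
\[
m_n-m_{n+1}\ge\frac c{\abs{\Lambda_n}}
\bigl(m_n-2M^n(0,\Lambda_n^c)^{1/2}\bigr)
\ge\frac{c\,m_\infty}{2\abs{\Lambda_n}}.
\]
The right side is not summable, which is a contradiction. Hence
$\alpha_c=\infty$.
\end{proof}

For these moving averages on the line and in the plane, every Dirichlet
multiplier, however close it is to complete dependence, makes distant extremes
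asymptotically independent. From dimension three on, dependence over arbitrary
distances survives if $\alpha$ is large. Theorem \ref{thm:main} describes the
fixed point for large $\alpha$ on the line. The corresponding scaling limit in
the plane remains open.

\begin{thebibliography}{99}

\bibitem[Alberts et~al.(2014a)]{akq14a}
Alberts, T., Khanin, K., and Quastel, J. (2014a). The intermediate disorder
regime for directed polymers in dimension $1+1$. \emph{Ann. Probab.}
\textbf{42}, 1212--1256.

\bibitem[Alberts et~al.(2014b)]{akq14b}
Alberts, T., Khanin, K., and Quastel, J. (2014b). The continuum directed random
polymer. \emph{J. Stat. Phys.} \textbf{154}, 305--326.

\bibitem[Amir et~al.(2011)]{acq11}
Amir, G., Corwin, I., and Quastel, J. (2011). Probability distribution of the
free energy of the continuum directed random polymer in $1+1$ dimensions.
\emph{Comm. Pure Appl. Math.} \textbf{64}, 466--537.

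\bibitem[Aulbach et~al.(2015)]{afz15}
Aulbach, S., Falk, M., and Zott, M. (2015). The space of $D$-norms revisited.
\emph{Extremes} \textbf{18}, 85--97. Numbering as in arXiv:1403.6016.

\bibitem[Basrak et~al.(2002)]{bdm02}
Basrak, B., Davis, R.~A., and Mikosch, T. (2002). Regular variation of GARCH
processes. \emph{Stochastic Process. Appl.} \textbf{99}, 95--115.

\bibitem[Bertini and Giacomin(1997)]{bg97}
Bertini, L., and Giacomin, G. (1997). Stochastic Burgers and KPZ equations from
particle systems. \emph{Comm. Math. Phys.} \textbf{183}, 571--607.

\bibitem[Birkner(2004)]{birkner04}
Birkner, M. (2004). A condition for weak disorder for directed polymers in
random environment. \emph{Electron. Commun. Probab.} \textbf{9}, 22--25.

\bibitem[Bolthausen(1989)]{bolt89}
Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random
environment. \emph{Comm. Math. Phys.} \textbf{123}, 529--534.

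\bibitem[Brown and Resnick(1977)]{br77}
Brown, B.~M., and Resnick, S.~I. (1977). Extreme values of independent
stochastic processes. \emph{J. Appl. Probab.} \textbf{14}, 732--739.

\bibitem[Buraczewski et~al.(2014)]{bdgm14}
Buraczewski, D., Damek, E., Guivarc'h, Y., and Mentemeier, S. (2014). On
multidimensional Mandelbrot cascades. \emph{J. Difference Equ. Appl.}
\textbf{20}, 1523--1567.

\bibitem[Caravenna et~al.(2017)]{csz17}
Caravenna, F., Sun, R., and Zygouras, N. (2017). Polynomial chaos and scaling
limits of disordered systems. \emph{J. Eur. Math. Soc.} \textbf{19}, 1--65.

\bibitem[Comets et~al.(2003)]{csy03}
Comets, F., Shiga, T., and Yoshida, N. (2003). Directed polymers in a random
environment: path localization and strong disorder. \emph{Bernoulli}
\textbf{9}, 705--723.

\bibitem[Comets and Yoshida(2006)]{cy06}
Comets, F., and Yoshida, N. (2006). Directed polymers in random environment are
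diffusive at weak disorder. \emph{Ann. Probab.} \textbf{34}, 1746--1770.

\bibitem[Corradini and Strokorb(2024)]{cs24}
Corradini, M., and Strokorb, K. (2024). Stochastic ordering in multivariate
extremes. \emph{Extremes} \textbf{27}. arXiv:2209.02039.

\bibitem[Das and Tsai(2021)]{dt21}
Das, S., and Tsai, L.-C. (2021). Fractional moments of the stochastic heat
equation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{57},
778--799.

\bibitem[Emrah et~al.(2020)]{ejs20}
Emrah, E., Janjigian, C., and Sepp\"al\"ainen, T. (2020). Right-tail moderate
deviations in the exponential last-passage percolation. arXiv:2004.04285.

\bibitem[Falk(2013)]{falk13}
Falk, M. (2013). On idempotent $D$-norms. arXiv:1303.1284.

\bibitem[Gerbino et~al.(2026)]{ggld26}
Gerbino, F., Giachetti, G., Le~Doussal, P., and De~Luca, A. (2026). Bayesian
monitoring of a diffusive particle in one dimension. arXiv:2609.28655.

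\bibitem[Ghosal and Lin(2023)]{gl23}
Ghosal, P., and Lin, Y. (2023). Lyapunov exponents of the SHE under general
initial data. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{59},
476--502.

\bibitem[de~Haan(1984)]{dehaan84}
de~Haan, L. (1984). A spectral representation for max-stable processes.
\emph{Ann. Probab.} \textbf{12}, 1194--1204.

\bibitem[Harris(1960)]{harris60}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain
percolation process. \emph{Proc. Cambridge Philos. Soc.} \textbf{56}, 13--20.

\bibitem[H\"usler and Reiss(1989)]{hr89}
H\"usler, J., and Reiss, R.-D. (1989). Maxima of normal random vectors: between
independence and complete dependence. \emph{Statist. Probab. Lett.} \textbf{7},
283--286.

\bibitem[Janjigian et~al.(2022)]{jrs22}
Janjigian, C., Rassoul-Agha, F., and Sepp\"al\"ainen, T. (2022). Ergodicity and
synchronization of the Kardar--Parisi--Zhang equation. arXiv:2211.06779.

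\bibitem[Kabluchko et~al.(2009)]{ksh09}
Kabluchko, Z., Schlather, M., and de~Haan, L. (2009). Stationary max-stable
fields associated to negative definite functions. \emph{Ann. Probab.}
\textbf{37}, 2042--2065.

\bibitem[Kaimanovich and Vershik(1983)]{kv83}
Kaimanovich, V.~A., and Vershik, A.~M. (1983). Random walks on discrete groups:
boundary and entropy. \emph{Ann. Probab.} \textbf{11}, 457--490.

\bibitem[Karlin and McGregor(1959)]{km59}
Karlin, S., and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific
J. Math.} \textbf{9}, 1141--1164.

\bibitem[Kesten(1973)]{kesten73}
Kesten, H. (1973). Random difference equations and renewal theory for products
of random matrices. \emph{Acta Math.} \textbf{131}, 207--248.

\bibitem[Kim and Lamacraft(2024)]{kl24}
Kim, S.~W.~P., and Lamacraft, A. (2024). The planted directed polymer:
inferring a random walk from noisy images. arXiv:2404.07263.

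\bibitem[Liu and Zhang(2025)]{lz25}
Liu, Z., and Zhang, R. (2025). An upper tail field of the KPZ fixed point.
arXiv:2501.00932.

\bibitem[McCulloch and Nahum(2026)]{mn26}
McCulloch, E., and Nahum, A. (2026). Bayesian tracking of a diffusing target in
two and three dimensions. arXiv:2609.00144.

\bibitem[Rains(2000)]{rains00}
Rains, E.~M. (2000). A mean identity for longest increasing subsequence
problems. arXiv:math/0004082.

\bibitem[Sepp\"al\"ainen(2012)]{sepp12}
Sepp\"al\"ainen, T. (2012). Scaling for a one-dimensional directed polymer with
boundary conditions. \emph{Ann. Probab.} \textbf{40}, 19--73.

\bibitem[Wang et~al.(2013)]{wrs13}
Wang, Y., Roy, P., and Stoev, S.~A. (2013). Ergodic properties of sum- and
max-stable stationary random fields via null and positive group actions.
\emph{Ann. Probab.} \textbf{41}, 206--228.

\end{thebibliography}
\end{document}
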